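# Minimal Support for Box Embeddings of Partially Observed Hierarchies: A Sharp Threshold at Twice the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitivity allows many negative entries of an adjacency matrix to be dropped before training a box embedding, but quadratically many may remain. We ask how many more could be dropped if the learner had the best possible inductive bias. The data are a partially observed hierarchy on $n$ nodes that can be fitted by containment of $d$-dimensional boxes, for fixed $d$. The learner uses $d'\ge d$ dimensions and receives the positive entries for free. A *support* is a set of negatives that makes the learner fit all observed entries, and continues to do so when further observed negatives are added. It may depend on the learner's random seed.

We find an exact threshold. For $d'\le 2d-1$, every learner needs a support of size $\Omega(n^2)$ in the worst case, even with only $O(n)$ positives. For $d'=2d$, size $O(n^{3/2}\sqrt{\log n})$ suffices. More generally, for a fixed integer $t$, dimension $td$ gives size $O(n^{1+1/t}\log n)$. When endpoints lie on a grid of $\lceil n^\delta\rceil$ points, with fixed $0<\delta<1/(2t)$, this exponent is optimal up to $2\delta$ throughout $td\le d'\le(t+1)d-\delta^{-2}$. Finally, for $d\ge3$ we construct fully observed hierarchies that require dimension $2d-2$, although any $o(n^2)$ of their negatives can be fitted in dimension $d$ together with all the positives.

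## 1 Introduction

Take a root with $n-1$ children. Rozonoyer et al. [2024] compute the smallest set of adjacency entries that distinguishes a hierarchy among transitively-closed digraphs, and use it to train box embeddings. For this tree their set contains all $(n-1)(n-2)$ ordered pairs of siblings, since transitivity excludes none of these edges. Yet the tree can be drawn with intervals on a line, and a learner that prefers to keep intervals apart would draw it correctly without seeing a single negative.

Their set is minimal because it must work for every transitive model consistent with it. A particular learner has a bounded dimension and its own way of choosing among consistent embeddings, so it might need far less. This raises the question: **how many negative entries does the best possible box learner need?**

If the entire matrix has been observed, the answer is zero, because the learner can embed the transitive closure of the positives. If some entries are unobserved, that closure may need more dimensions than the observations do. The learner must then allow some extra containments, and the negatives tell it where these cannot go. The number of negatives needed turns out to depend sharply on how much spare dimension the learner has.

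We first define the optimal support size $\sigma(n,d,d')$ for data of dimension $d$ and learners of dimension $d'$ (Section 3.1). With $d$ and $d'$ fixed, we then prove the following.

- If $d\le d'<2d$, then $\sigma=\Theta(n^2)$ (Section 3.3). In the worst case, no regularizer or pruning rule saves more than a constant factor.
- If $d'\ge td$, then $\sigma=O(n^{1+1/t}\log n)$ (Section 4.1). Hence $2d$ is exactly the dimension at which supports become subquadratic.
- For boxes on a grid of about $n^\delta$ points, the exponent $1+1/t$ is optimal up to $2\delta$ until $d'$ comes within $\delta^{-2}$ of $(t+1)d$ (Section 4.2).
- The factor two also appears for fully observed hierarchies. A subquadratic set of negatives can understate the required dimension by a factor approaching two, however the set is chosen (Section 5).

The upper bound adapts a coloring algorithm of Assadi et al. [2025], and the lower bounds use a gap amplification idea of Garey and Johnson [1976]. Appendix A discusses these and other related works.

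## 2 Background

We write $[n]=\{1,\dots,n\}$. Unless they are displayed, the parameters $d,d',t,\delta$ are treated as constants in asymptotic notation.

### 2.1 Sidigraphs and Box Embeddings

An *entry* is an ordered pair of distinct nodes. Following Rozonoyer et al. [2024], we record observations in a *sidigraph* $S=(V,E^+,E^-)$, where $E^+$ and $E^-$ are disjoint sets of positive and negative entries. All other entries are unobserved. For $B\subseteq E^-$, let $S-B=(V,E^+,E^-\setminus B)$. A *hierarchy* is a transitively-closed DAG $G$, and $G^\pm$ is the sidigraph in which all its entries are observed.

A *box embedding* $\theta$ of dimension $d$ maps each node to a product of $d$ closed intervals of positive length [Vilnis et al., 2018]. It *fits* $S$ if $\theta(u)\supseteq\theta(v)$ for every $(u,v)\in E^+$ and for no $(u,v)\in E^-$. Let $\dim S$ be the least dimension of an embedding that fits $S$.

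A *score* is a function $\varphi:V\to\mathbb R$. It is *monotone* if $\varphi(u)\ge\varphi(v)$ for all $(u,v)\in E^+$, and it *separates* $(u,v)$ if $\varphi(u)<\varphi(v)$. The following correspondence is standard [Golumbic and Scheinerman, 1989].

**Proposition 1.** *We have $\dim S\le d$ if and only if there are $2d$ monotone scores such that each negative entry is separated by one of them. If the scores take values in $\{0,\dots,h-1\}$, the endpoints can be taken in $[2h]$.*

*Proof.* Given boxes, use the right endpoints and the negated left endpoints as scores. Given scores, shift them to be nonnegative and let the $j$th interval of $v$ be $[-\varphi_{2j-1}(v),\,1+\varphi_{2j}(v)]$. For the last claim, translate these intervals by $h$. ∎

### 2.2 Two Results from Graph Theory

These results are used only for Theorems 3 and 4.

For $D\ge2k$, let $\chi_j(D,k)$ be the least $K$ for which every $k$-subset $\alpha$ of $[D]$ can be assigned a set $J_\alpha\subseteq[K]$ of size at least $j$, with disjoint subsets receiving disjoint sets. This is the $j$-fold chromatic number of the Kneser graph. Garey and Johnson [1976] and Stahl [1998], respectively, proved
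$$\chi_4(D,3)=2D-4,\tag{1}$$
$$\chi_{tk+1}(D,k)\ge(t+1)D-(k^2-k+2).\tag{2}$$
See also van den Heuvel and Xu [2024, Section 2].

**Schnyder's theorem** [1989]. A graph is planar if and only if there are three linear orders on its vertices with the following property. Whenever $F$ is an edge or a single vertex, each vertex outside $F$ lies above all of $F$ in one of the orders.

## 3 Quadratic Supports below Twice the Dimension

### 3.1 Preliminary Definitions

**Definition 1.** A **learner** of dimension $d'$ is a possibly random map $\mathcal A$ from sidigraphs on $V$ to box embeddings of dimension $d'$. For a fixed outcome of its randomness, a set $T\subseteq E^-$ is a **support** for $S=(V,E^+,E^-)$ if
$$\mathcal A(V,E^+,T')\ \text{ fits }\ S\qquad\text{whenever } T\subseteq T'\subseteq E^-.$$

**Definition 2.** For $d'\ge d$, let $\sigma(n,d,d')$ be the least $m$ for which some learner of dimension $d'$ has the following property. Every $n$-node sidigraph of dimension at most $d$ has, with probability at least $1/2$, a support of size at most $m$. Define $\sigma_\ell(n,d,d')$ in the same way, with endpoints restricted to $[\ell]$ both for the learner and for the embedding that witnesses dimension $d$.

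The learner has unlimited computation, and the support may be chosen with knowledge of both $S$ and the random seed. Keeping every negative shows that $\sigma\le n(n-1)$.

**Remark 1.** The condition on supersets costs nothing for regularized training. Suppose $\mathcal A$ returns the embedding that minimizes a fixed objective among those fitting its input, with ties broken in a fixed order. If $\mathcal A(V,E^+,T)$ fits $S$, it remains feasible, and hence optimal, when more entries of $E^-$ are added. So $T$ is a support.

Our lower bounds rest on the following form of the non-clashing argument [Kirkpatrick et al., 2019].

**Proposition 2.** *Fix an outcome of $\mathcal A$, and let $T_j$ be a support for $S_j=(V,E^+,E_j^-)$ for each $j$ in some index set. If $T_i\subseteq E^-_j$ for all $i,j$, then a single output of $\mathcal A$ fits every $S_j$.*

*Proof.* Apply Definition 1 with $T'=\bigcup_iT_i$. ∎

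**Proposition 3.** *Let $S$ have at most $n$ nodes and $\dim S>d'$. Suppose $B_1,\dots,B_M\subseteq E^-$ are pairwise disjoint and $\dim(S-B_j)\le d$ for all $j$. Then $\sigma(n,d,d')\ge(M-2)/4$.*

*Proof.* Add isolated nodes until there are $n$, and let $m=\sigma(n,d,d')$. By averaging, some outcome of an optimal learner gives supports $T_j$ of size at most $m$ to $g\ge M/2$ of the sidigraphs $S-B_j$.

For any two of these indices, $T_i$ meets $B_j$ or $T_j$ meets $B_i$. Otherwise Proposition 2 gives a $d'$-dimensional embedding that fits both $S-B_i$ and $S-B_j$, and hence fits $S$. Each $T_i$ meets at most $m$ of the sets $B_j$. Therefore $gm\ge\binom g2$, and $m\ge(g-1)/2$. ∎

We therefore want a sidigraph whose dimension halves when any one of quadratically many disjoint sets is deleted. We will assemble it from small pieces.

### 3.2 Composing Blocks

**Definition 3.** A **block** consists of a nonempty finite set $X$ of points, a family $\mathcal F$ of subsets of $X$ of size at most two, and a set of **tests** $(F,x)$ with $F\in\mathcal F$ and $x\in X\setminus F$. A function $p:X\to\mathbb R$ **passes** $(F,x)$ if $p(x)>p(y)$ for all $y\in F$. A collection of functions **solves** the block if every test is passed by one of them.

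**Definition 4.** Let $Q$ be a loopless digraph on a set $I$. For each $\alpha\in I$, take a block with points $X_\alpha$ and family $\mathcal F_\alpha$, where the sets $X_\alpha$ are disjoint. Put
$$X=\bigcup_{\alpha\in I}X_\alpha,\qquad R_\alpha=\bigcup_{\beta:\ \alpha\to\beta}X_\beta .$$
The nodes of the **composite** sidigraph are the nonempty sets among $\{x\}$ for $x\in X$, $R_\alpha$, and $F\cup R_\alpha$ for $F\in\mathcal F_\alpha$. Its positive entries form the transitive reduction of $\supsetneq$. Each test $(F,x)$ of block $\alpha$ gives the negative entry $(F\cup R_\alpha,\{x\})$.

In every use below, $R_\alpha$ is nonempty whenever $\emptyset\in\mathcal F_\alpha$, so these negative entries are defined. Distinct tests give distinct entries.

Our composites also have few positives. Each block we use either has $\mathcal F=\{\emptyset\}$ or has at least three points. For $F\ne\emptyset$, a node properly contained in $F\cup R_\alpha$ is then a subset of $R_\alpha$, a singleton in $F$, or a set $F'\cup R_\alpha$ with $F'\subsetneq F$. Thus $F\cup R_\alpha$ has at most five children, and an $n$-node composite has at most $(5+|I|)n$ positives.

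Call a subset of $I$ *acyclic* if it spans no directed cycle of $Q$, including cycles of length two.

**Proposition 4.** *If an embedding of dimension $d'$ fits the composite, then there are functions $p_1,\dots,p_{2d'}$ on $X$ and sets $J_\alpha\subseteq[2d']$ such that*

1. *the functions $p_j$ with $j\in J_\alpha$ solve block $\alpha$;*
2. *for every $j$, the set $\{\alpha:j\in J_\alpha\}$ is acyclic.*

*If the endpoints lie in $[\ell]$, each $p_j$ takes at most $\ell$ values.*

*Proof.* Take the endpoint scores $\varphi_j$ of Proposition 1 and set $p_j(x)=\varphi_j(\{x\})$. Put $j$ in $J_\alpha$ if $\varphi_j$ separates the entry of some test $(F,x)$ of block $\alpha$. For such a test, monotonicity gives
$$p_j(x)>\varphi_j(F\cup R_\alpha)\ge p_j(y)\qquad\text{for all }y\in F\cup R_\alpha.$$
This proves the first claim. It also shows that $\max_{X_\alpha}p_j>\max_{X_\beta}p_j$ whenever $j\in J_\alpha$ and $\alpha\to\beta$, which proves the second. ∎

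Conversely, any $p:X\to\mathbb R$ defines the monotone score $A\mapsto\max_Ap$. We obtain useful functions $p$ by **stacking**. List an acyclic set so that its arcs point from later to earlier members, and suppose a function $p_\alpha$ on $X_\alpha$ is given for each member. Set $p=0$ on the unlisted blocks. On each listed block let $p$ be $p_\alpha$ plus a constant, chosen so that the block lies strictly above all earlier and all unlisted blocks. For listed $\alpha$, the set $X_\alpha$ then lies above $R_\alpha$. The resulting score therefore separates the entry of every test passed by $p_\alpha$.

### 3.3 The Lower Bound

Two tokens on a line cannot exchange places without crossing. The next block records a long exchange on few points, in which the crossing can be put at any of quadratically many steps.

**Proposition 5.** *For every even $m\ge2$ there is a block $W_m$ with $|X|+|\mathcal F|\le6m+3$ and $m^2$ special tests such that*

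1. *no two functions solve $W_m$;*
2. *after any one special test is deleted, two functions solve it.*

*Proof.* Let $X=\{x_1,\dots,x_m,y_0,\dots,y_m\}$. A *state* is an ordered pair of points, giving the positions of two tokens. *Row $i$* is the sequence $(x_i,y_0),\dots,(x_i,y_m)$ for odd $i$, and its reverse for even $i$. Traverse rows $1,\dots,m$, and then append the states $(x_m,x_1)$ and $(y_0,x_1)$. Exactly one token moves in each step, and the walk leads from $(x_1,y_0)$ to $(y_0,x_1)$.

Each state $(a,b)$ contributes the tests $(\{a\},b)$ and $(\{b\},a)$. A step in which one token moves from $z$ to $z'$ while the other rests at $w$ contributes $(\{z,z'\},w)$. Let $\mathcal F$ consist of the sets used in these tests, namely $2m+1$ singletons and $2m+1$ pairs. The special tests are $(\{y_{j-1},y_j\},x_i)$ for $i,j\in[m]$. Each comes from exactly one step.

Suppose $p$ and $p'$ solve the block. In every state they order the two tokens strictly and oppositely. If the $p$-order of the tokens changed in some step, we could name its points so that $p(z)<p(w)<p(z')$. Then $p'(z)>p'(w)$, so neither function would pass $(\{z,z'\},w)$. Hence the $p$-order of the tokens never changes. This is impossible, since the last state is the first one reversed.

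Now delete the special test indexed by $(i,j)$. Set $p(y_k)=(-1)^ik$, so that the value of the second token decreases along row $i$. Let $p(x_i)$ be the average of $p(y_{j-1})$ and $p(y_j)$. Set $p(x_{i'})=-m-1$ for $i'<i$, and $p(x_{i'})=m+1$ for $i'>i$.

Every state $(a,b)$ before the deleted step has $p(a)<p(b)$, and every state after it has $p(a)>p(b)$. This includes the two appended states, because $p(x_m)>p(x_1)$ and $p(y_0)>p(x_1)$. Thus $p$ and $-p$ together pass all state tests and the tests of all remaining steps. ∎

This block has a gap of three functions against two. Composition enlarges the gap to $4d-1$ against $2d$.

**Theorem 1.** *If $d\le d'\le2d-1$ and $n\ge64d^2$, then*
$$\sigma(n,d,d')\ \ge\ \frac{n^2}{2^{15}\,(d'-d+1)^4}.$$
*For fixed $d$, the sidigraphs witnessing this bound have $O(n)$ positive entries.*

*Proof.* Put $D=2d$, $g=d'-d+1$ and $r=2g\le D$. Let $I$ consist of the one-element subsets of $[D]$ and the two-element subsets of $[r]$. The digraph $Q$ has two kinds of arcs:

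- $\alpha\to\beta$ whenever $\alpha\cap\beta=\emptyset$;
- $\{v,a\}\to\{v,b\}$ whenever $a$ precedes $b$ in the sequence $v+1,\dots,r,1,\dots,v-1$.

Each *star* $\{\alpha\in I:v\in\alpha\}$ is acyclic. Conversely, every acyclic set lies in a star. Its members must intersect pairwise, and it cannot contain all three sides of a triangle $i<j<k$, because
$$\{i,j\}\to\{i,k\}\to\{j,k\}\to\{i,j\}.$$
A nonempty, pairwise intersecting family of sets of size at most two with no triangle has a common element.

Place a copy of $W_m$ at each two-element set. At each one-element set place a block with a single point $z$, the family $\{\emptyset\}$, and the single test $(\emptyset,z)$. Let $S$ be the composite.

*The dimension of $S$ exceeds $d'$.* Otherwise, apply Proposition 4. Assign each $j\in[2d']$ to some $v\in[D]$ whose star contains $\{\alpha:j\in J_\alpha\}$. Let $c_v$ count the indices assigned to $v$. The one-point blocks give $c_v\ge1$ for all $v$. Proposition 5 gives $c_u+c_v\ge3$ for distinct $u,v\in[r]$, so at most one $v\in[r]$ has $c_v=1$. Hence
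$$2d'=\sum_vc_v\ge D+r-1=2d'+1,$$
a contradiction.

*Many deletions leave dimension at most $d$.* For $i,j\in[m]$, let $B_{ij}$ contain the entry of special test $(i,j)$ from every copy of $W_m$. These $m^2$ sets are disjoint. After $B_{ij}$ is deleted, each block $\alpha$ is solved by $|\alpha|$ functions, which we index by the elements of $\alpha$. For each $v\in[D]$, stack the functions indexed by $v$ along the star of $v$. The resulting $2d$ scores separate all remaining negatives, so $\dim(S-B_{ij})\le d$.

*Size.* The composite has at most $2D+\binom r2(6m+4)\le4d+16g^2m$ nodes. Take $m$ to be the largest even integer at most $n/(32g^2)$. Then $m\ge\max\{2,\,n/(64g^2)\}$, and $S$ has at most $n$ nodes. Proposition 3 gives $\sigma\ge(m^2-2)/4\ge m^2/8$, which proves the bound. ∎

## 4 Trading Dimension for Support

### 4.1 A Cascade of Box Embeddings

One product of boxes contains another exactly when containment holds in every factor. A second embedding can therefore repair the false containments of the first. Algorithm 1 repeats this step, following the repeated sparsification of Assadi et al. [2025]. Selecting examples by fixed random orderings makes its output insensitive to additional negatives.

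Let FIT be any fixed rule that returns a $d$-dimensional embedding, and that fits its input whenever possible.

---

**Algorithm 1** CASCADE

**Require:** a sidigraph $(V,E^+,U_1)$, integers $t,m$, and independent uniformly random orderings $\pi_1,\dots,\pi_t$ of all entries

1. **for** $j=1,\dots,t$ **do**
2. &emsp; $T_j\leftarrow$ the first $\min(m,|U_j|)$ entries of $U_j$ under $\pi_j$
3. &emsp; $\theta_j\leftarrow\text{FIT}(V,E^+,T_j)$
4. &emsp; $U_{j+1}\leftarrow\{(u,v)\in U_j:\theta_j(u)\supseteq\theta_j(v)\}$
5. **end for**
6. **return** $v\mapsto\theta_1(v)\times\dots\times\theta_t(v)$

---

**Theorem 2.** *Let $t\ge1$ be an integer, $d'\ge td$, and $L=2dn\ln n+\ln(2t)$. Then*
$$\sigma(n,d,d')\le t\left\lceil n^{2/t}L^{1-1/t}\right\rceil .$$
*The same bound holds for $\sigma_\ell$ for every $\ell\ge2$.*

*Proof.* Put $m=\lceil n^{2/t}L^{1-1/t}\rceil$. Let $\dim S\le d$, and run CASCADE with $U_1=E^-$.

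A $d$-dimensional embedding has one of at most $n^{2dn}$ containment relations, since each of its $2d$ scores can be replaced by ranks. Condition on $U_j$. If $|U_j|\le m$, then $U_{j+1}$ is empty. Otherwise $T_j$ is a uniformly random $m$-subset of $U_j$. A fixed relation containing more than $(L/m)|U_j|$ entries of $U_j$ avoids $T_j$ with probability at most $e^{-L}$. The relation of $\theta_j$ avoids $T_j$, so a union bound gives
$$\Pr\big[\,|U_{j+1}|>(L/m)|U_j|\,\big]\le n^{2dn}e^{-L}=\frac1{2t}.$$
With probability at least $1/2$, therefore, $|U_t|\le n^2(L/m)^{t-1}\le m$. In that case $U_{t+1}$ is empty and the output fits $S$.

Let $T=T_1\cup\dots\cup T_t$. Run CASCADE with the same orderings on any $T'$ with $T\subseteq T'\subseteq E^-$. By induction, its $j$th pool is $U_j\cap T'$. Indeed, this pool contains the initial segment $T_j$ of $U_j$, so the run selects the same $T_j$ and the same $\theta_j$. The output is unchanged, so $T$ is a support.

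Unused dimensions can be filled with a constant interval. For $\sigma_\ell$, restrict FIT to endpoints in $[\ell]$. ∎

Combining Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Fix $d'\ge d\ge1$. Then $\sigma(n,d,d')=\Theta(n^2)$ if $d'\le2d-1$, and $\sigma(n,d,d')=O(n^{3/2}\sqrt{\log n})$ if $d'\ge2d$.*

At the other end, $t=\lceil\log_2n\rceil$ gives supports of size $O(dn\log^2n)$.

### 4.2 Optimality of CASCADE on a Grid

CASCADE gains nothing from extra dimensions until $d'$ reaches the next multiple of $d$. For quantized boxes, this staircase is essentially the true behavior.

**Theorem 3.** *Fix an integer $t\ge1$, a real $0<\delta<1/(2t)$, and integers $d,d'$ with*
$$td\le d'\le(t+1)d-\delta^{-2}.$$
*For $\ell=\lceil n^\delta\rceil$,*
$$\Omega\big(n^{1+1/t-2\delta}\big)\le\sigma_\ell(n,d,d')\le O\big(n^{1+1/t}\log n\big).$$

*Proof sketch:* Color the points of each block with $q\approx n^{1/t-2\delta}$ colors, and require points of different colors to be incomparable. Give every point a random second color. A support of size $o(nq)$ cannot detect most switches to the second color, so exponentially many colorings satisfy the hypothesis of Proposition 2. One embedding must fit them all, and must therefore distinguish linearly many points in every block. On the grid this requires many scores per block, and (2) converts that into a bound on $d'$. The full proof is in Appendix B.

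## 5 Fully Observed Hierarchies

Suppose a fully observed hierarchy is trained on a pruned set of negatives, and every training entry is fitted. One would like to conclude that the chosen dimension is large enough for the hierarchy. The best conclusion available from a subquadratic set loses a factor of two, up to an additive constant. One direction follows from the cascade.

**Corollary 2.** *Let $G$ be an $n$-node hierarchy with $\dim G^\pm>2d$. Then some set of $O(n^{3/2}\sqrt{d\log n})$ negatives cannot be fitted in dimension $d$ together with the positives.*

*Proof.* The proof of Theorem 2 uses only that FIT succeeds on sets of at most $m$ negatives. If it always succeeded for $t=2$, we would have $\dim G^\pm\le2d$. ∎

**Theorem 4.** *Fix $d\ge3$. There are hierarchies $G$ with arbitrarily many nodes $n$, and $O(n)$ edges in their transitive reduction, such that*

1. *$\dim G^\pm\ge2d-2$;*
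2. *there are $\Omega(n^2)$ pairwise disjoint sets $B$, each of at most $22d^3$ negative entries, with $\dim(G^\pm-B)\le d$.*

The proof, in Appendix C, replaces $W_m$ by a subdivided $K_{3,3}$ whose single crossing can be put in quadratically many places.

Any set of $o(n^2)$ negatives misses one of the sets $B$ for large $n$, so it can be fitted in dimension $d$ together with all the positives. Proposition 3 also applies to $G^\pm$. Thus, for $d\le d'\le2d-3$, quadratic supports are necessary even when at most $22d^3$ entries of the whole matrix are unobserved.

## 6 Limitations

Our bounds are worst-case and asymptotic. They concern exact box containment, and they count only negatives. They do not predict the behavior of smoothed energies or gradient descent on a particular taxonomy. CASCADE shares its seed with the procedure that selects the support, and we make no claim about its running time. Deciding order dimension is already NP-hard [Yannakakis, 1982].

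The threshold at $2d$ is exact for real endpoints. Beyond it, we prove near-optimality of the exponent only for the grids and ranges in Theorem 3. Whether real endpoints allow an exponent below $3/2$ at $d'=2d$ remains open.

## 7 Conclusion

For partially observed hierarchies of fixed box dimension $d$, no inductive bias gives subquadratic worst-case supports with fewer than $2d$ dimensions, and $2d$ dimensions suffice. Further multiples of $d$ reduce the support along a trade-off that is nearly tight for quantized boxes in the ranges stated above. Improving on transitivity-based pruning in the worst case therefore requires spare dimension as well as a good choice of negatives.

## A Related Work

### A.1 Distinguishing and Embedding Hierarchies

Rozonoyer et al. [2024] determine the smallest set of entries that identifies a hierarchy using transitivity alone. The incomparable pairs they retain are the critical pairs of dimension theory [Trotter, 1992]. Ansari et al. [2026] characterize the teaching number among all posets and show that its maximum is $n(n-1)$. Both works require the examples to exclude every other transitive hypothesis. Their bounds therefore do not apply to a learner with a preference, and their extremal example, the antichain, is easy for such a learner. Gokhale et al. [2026] bound the dimension needed to represent reachability, whereas we bound the examples needed at a given dimension.

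### A.2 Teaching and Sample Compression

The superset condition in Definition 1 is the collusion-freeness condition of Goldman and Mathias [1996]. Kirkpatrick et al. [2019] characterize optimal collusion-free teaching by non-clashing. Proposition 3 is a version, for two nested hypothesis classes, of the obstruction measured by the dual Helly number. Bousquet et al. [2020] relate that number to proper learning and stable compression. Our contribution is the construction of these obstructions for boxes, with quadratic size and the largest possible gap in dimension, together with the counting argument of Theorem 3.

### A.3 Graph Coloring

Garey and Johnson [1976] composed graphs over a Kneser graph to turn a small gap in chromatic number into a factor approaching two. Definition 4 carries this idea over to hierarchies. The one-point blocks and cyclically oriented triangles in Theorem 1 remove the additive loss in box dimension.

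Assadi et al. [2025] distinguish $q$-colorable graphs from graphs that are not $q^t$-colorable in random-order streams, using $\tilde O(n^{1+1/t})$ space. Theorem 2 uses their sampling scheme. They ask whether their trade-off is optimal. Theorem 3 addresses the analogous question for supports of quantized boxes, and does not imply a streaming lower bound.

## B Proof of Optimality on a Grid

*Proof of Theorem 3.* The upper bound is Theorem 2. For the lower bound, let $n$ be large, put $D=2d$, and let $k$ be the largest integer with $tk\delta<1$. Then
$$2\le k<\delta^{-1},\qquad (k-1)\delta\ge\frac1t-2\delta,\qquad \ell^{tk}=o(n).$$
The assumption on $d'$ implies $d\ge\delta^{-2}$, so $D\ge2k$.

**The instances.** Let $I$ be the set of $k$-subsets of $[D]$, with $\alpha\to\beta$ exactly when $\alpha\cap\beta=\emptyset$. Give each block $s=\lfloor n/(3|I|)\rfloor$ points, and let $\mathcal F_\alpha$ consist of its singletons. Put $w=|X|=|I|s$.

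Let $h=\lfloor\ell/2\rfloor$. Our *colors* are the vectors in $\{0,\dots,h-1\}^k$ with one fixed coordinate sum, chosen to be the most frequent. Their number is
$$q\ge h^{k-1}/k=\Omega(n^{1/t-2\delta}).$$
Of two distinct colors, each exceeds the other in some coordinate.

For a coloring $c$ of $X$, let $S_c$ be the composite whose tests are $(\{u\},v)$ for all $u,v$ in a common block with $c(u)\ne c(v)$. Its nodes and positives do not depend on $c$. There are at most $|I|(2s+1)\le n$ nodes, and we pad with isolated nodes.

Each $S_c$ can be fitted in dimension $d$ on the grid. For $u\in X_\alpha$, index the coordinates of $c(u)$ by $\alpha$. Set $p_i(u)=c(u)_i$ for $i\in\alpha$, and $p_i(u)=0$ for the other $i\in[D]$. For any test $(\{u\},v)$ of block $\alpha$, some $i\in\alpha$ has $p_i(v)>p_i(u)\ge0$, and this $p_i$ vanishes on $R_\alpha$. So the scores $A\mapsto\max_Ap_i$ separate all negatives, and Proposition 1 applies.

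**Many colorings with compatible supports.** Let $m=\sigma_\ell(n,d,d')$. By averaging, fix an outcome of an optimal learner for which at least half of all colorings are *good*, meaning that $S_c$ has a support of size at most $m$. Choose one such support $T_c$ for each good $c$.

Independently for each $u\in X$, draw a uniformly random ordered pair of distinct colors $(c^0(u),c^1(u))$. For $z\in\{0,1\}^X$, define $c^z(u)=c^{z_u}(u)$. Call the entry of a test $(\{u\},v)$ *fragile* if the pairs drawn at $u$ and $v$ share a color. If $c^z$ is good, let $P(z)$ be the set of points $u,v$ occurring in the tests of the fragile entries of $T_{c^z}$.

Fix $z$. The coloring $c^z$ is uniform. Conditional on it, the unused colors are independent and uniform over the remaining $q-1$ choices. Each entry of $T_{c^z}$ is therefore fragile with probability at most $3/(q-1)$, so the conditional expectation of $|P(z)|$ is at most $6m/(q-1)$. By Markov's inequality, with probability at least $1/4$,
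$$c^z\text{ is good}\qquad\text{and}\qquad|P(z)|\le\frac{12m}{q-1}.\tag{3}$$
Fix $c^0,c^1$ for which (3) holds for at least $2^{w-2}$ vectors $z$.

Choose $0<\gamma<1$, depending only on $|I|$, with $(2e/\gamma)^\gamma\le2^{1/(4|I|)}$. Suppose for a contradiction that
$$\frac{12m}{q-1}\le\gamma w.\tag{4}$$
Among the vectors satisfying (3), the number of possible pairs $(P(z),z|_{P(z)})$ is at most
$$\sum_{j\le\gamma w}\binom wj2^j\le(2e/\gamma)^{\gamma w}\le2^{s/4}.$$
Hence some set $Z$ of at least $2^{w-2-s/4}$ such vectors shares a single set $P$ and a single restriction to $P$.

For $z,z'\in Z$, every entry of $T_{c^z}$ is a negative of $S_{c^{z'}}$. If the entry is not fragile, its two points have different colors under every choice of bits. If it is fragile, both points lie in $P$, where $z$ and $z'$ agree. By Proposition 2, one embedding of dimension $d'$ with endpoints in $[\ell]$ fits $S_{c^z}$ for all $z\in Z$.

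**The common embedding needs too many dimensions.** The union of these sidigraphs is again a composite, so we may apply Proposition 4. Fix $\alpha$, and partition $X_\alpha$ by the values of $(p_j)_{j\in J_\alpha}$. There are at most $\ell^{|J_\alpha|}$ classes. Every $c^z$ with $z\in Z$ is constant on each class, since these functions pass no test between two points of the same class.

For $z\in Z$, the bit at one point of a class determines the color of that class. This in turn determines all other bits in the class, because $c^0(u)\ne c^1(u)$ for every $u$. Thus
$$2^{w-2-s/4}\le|Z|\le2^{\,w-s+\ell^{|J_\alpha|}}.$$
It follows that $\ell^{|J_\alpha|}\ge3s/4-2>\ell^{tk}$, and so $|J_\alpha|\ge tk+1$.

Disjoint $\alpha,\beta$ form a cycle of length two, so $J_\alpha\cap J_\beta=\emptyset$. By (2),
$$2d'\ge2(t+1)d-(k^2-k+2)\ge2(t+1)d-k^2>2(t+1)d-\delta^{-2}.$$
This contradicts the assumption on $d'$. Hence (4) fails, and
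$$m>\gamma w(q-1)/12=\Omega(n^{1+1/t-2\delta}).\qquad∎$$

## C Proof for Fully Observed Hierarchies

*Proof of Theorem 4.* Choose two disjoint edges of $K_{3,3}$ and subdivide each with $2m$ new vertices. Call the resulting nonplanar graph $\Gamma$. On each of the two paths, mark $m$ pairwise nonadjacent new vertices. Our block has the vertices of $\Gamma$ as points, its singletons and edges as $\mathcal F$, and all possible tests.

By Schnyder's theorem, three functions cannot solve this block, since ties could be broken to give three linear orders.

Let $a$ be marked on the first path and $b$ on the second. Their distance is at least three. Identifying them gives a planar graph: draw $K_{3,3}$ with its only crossing between the two chosen edges, and place $a$ and $b$ at that crossing. Pull back the three orders of Schnyder's theorem from this planar graph. We obtain three functions on $\Gamma$ that pass every test $(F,x)$, except those in which $x$ is one of $a,b$ and $F$ contains the other.

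**The hierarchy.** Let $I$ be the set of three-element subsets of $[2d]$, with a fixed total order $<$. Put $\alpha\to\beta$ if $\alpha\cap\beta=\emptyset$ or $\beta<\alpha$. Place a copy of the block at every $\alpha$, and let $G$ be the relation $\supsetneq$ on the nodes of the composite. It has $n=\Theta(m)$ nodes, and its transitive reduction has $O(n)$ edges by Section 3.2.

An embedding of dimension $d'$ that fits $G^\pm$ also fits the composite. Proposition 4 then gives $|J_\alpha|\ge4$, with disjoint sets for disjoint triples. By (1), $2d'\ge4d-4$. This proves the first claim.

**Embeddings of dimension $d$.** Fix $a,b$ as above. In block $\alpha$, index the three functions by the elements of $\alpha$. For each $v\in[2d]$, stack the functions indexed by $v$, in the order $<$, to obtain $p_v$.

For a node $A$, call a point $x\notin A$ *exceptional* if $x$ is a copy of $a$ or $b$ and $A$ contains the copy of the other in the same block. We claim that every other point $x\notin A$ satisfies $p_v(x)>\max_Ap_v$ for some $v$. Let $x\in X_\beta$. The node $A$ is either a singleton in some $X_\alpha$ or a set $F\cup R_\alpha$, where $F$ may be empty.

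- If $\alpha=\beta$, use the three functions of that block, each of which is stacked above $R_\alpha$.
- If $\alpha\ne\beta$ and $A$ is a singleton, take any $v\in\beta\setminus\alpha$.
- If $\alpha\ne\beta$ and $A=F\cup R_\alpha$, then $x\notin R_\alpha$ implies $\alpha\cap\beta\ne\emptyset$ and $\alpha<\beta$. For $v\in\alpha\cap\beta$, the function $p_v$ puts $X_\beta$ above $X_\alpha$, and $X_\alpha$ above $R_\alpha$.

Let $B_{ab}$ be the set of negatives $(A,A')$ of $G^\pm$ that none of these $2d$ scores separates. By Proposition 1, $\dim(G^\pm-B_{ab})\le d$.

**The sets $B_{ab}$ are small and disjoint.** For $(A,A')\in B_{ab}$, the set $A'\setminus A$ is nonempty, and by the claim all its points are exceptional for $A$. A node meets at most one block in a proper nonempty subset, so there is exactly one such point. By symmetry, suppose it is the copy of $b$ in block $\beta$.

Then $A$ is $\{a\}$, $\{a\}\cup R_\beta$, or $e\cup R_\beta$ for one of the two edges $e$ at $a$. The set $A'\cap X_\beta$ contains $b$ and lies in $(A\cap X_\beta)\cup\{b\}$. It cannot be all of $X_\beta$. Nor can it be an edge, since $a$ and $b$ are at distance at least three. So $A'$ is $\{b\}$ or $\{b\}\cup R_\beta$. Counting the symmetric case as well,
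$$|B_{ab}|\le16\binom{2d}3\le22d^3.$$

Finally, $A\cap X_\beta$ and $A'\cap X_\beta$ each contain exactly one marked vertex, and these vertices are $a$ and $b$. An entry therefore determines the pair $(a,b)$, so the $m^2=\Omega(n^2)$ sets $B_{ab}$ are pairwise disjoint. ∎
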